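# When Fixed Allotments Are Optimal in Robust Network Capacity Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network capacity control with splittable requests is studied when demand information is given market by market, while the dependence between markets and the interleaving of their requests are adversarial. The criterion is adjustable regret against a benchmark that is additive over markets, which includes worst-case expected revenue. Dividing the capacity among markets before booking opens is optimal among all online policies, for all capacities and demand information, if and only if the routes satisfy a rank condition. The condition holds on every network when each market has one route. In particular, the classical probabilistic nonlinear program is exactly maximin optimal when only marginal demand distributions are known. With demand bounds and the hindsight benchmark, the network problem is solved in closed form for every level of conservatism, provided that one bid-price vector is optimal throughout the bounds. Without that proviso, computing the minimax regret is NP-hard.

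Keywords: network revenue management, adjustable regret, robust optimization, martingales, competitive analysis

## 1. Introduction

Revenue management (RM) decides which requests receive a perishable resource. In airlines, railways and hotels, one request often needs several resources, so decisions in different markets are linked through a network. Forecasts, however, are usually prepared one market at a time. Classical models fill the gap by assuming independence and a known arrival pattern. The resulting dynamic program is too large to solve, and approximations are used instead (Talluri and van Ryzin 2004). Some of the oldest divide the seats in advance. The probabilistic nonlinear program divides them among products, and the method of Curry (1990) divides them among itineraries. Both are regarded as heuristics, because they give up pooling.

Robust RM removes some of these assumptions, and exact results are available for a single leg. Ball and Queyranne (2009) and Lan et al. (2008) show that nested booking limits are optimal among online policies, without and with demand bounds. Balseiro et al. (2022) and Golrezaei et al. (2023) treat unreliable predictions. Lan (2023) solves the problem with bounds under the adjustable regret minimization (ARM) criterion of Lan (2021), in which a parameter $\beta$ controls conservatism, and leaves the network problem open.

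Less is known with several resources. Perakis and Roels (2010) optimize maximin revenue and minimax regret within prescribed classes of open-loop controls. Aouad and Ma (2022) obtain a tight ratio of $1/2$ for matching with arbitrary marginals and adversarial order, under independence across types. An exact optimum over all online policies does not appear to be known for general networks, except for maximin revenue with bounds, where it suffices to plan for the lowest demand.

This paper determines exactly when a robust network problem separates into one problem per market. Requests are splittable, nothing is assumed about dependence or arrival order across markets, and the benchmark is additive over markets. Within a market, the information may be any convex set of finitely supported laws on request sequences. This ranges from simple bounds to a full scenario tree with forecast updates. The results are as follows.

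1. Fixed allotments are optimal among all online policies, for all capacities and demand information, if and only if the routes satisfy an *exchange condition* (Theorem 2). The condition holds on any network if each market has one route. The network problem then reduces to single-resource problems and a static division of capacity.
2. With known marginal demand distributions, the probabilistic nonlinear program gives the best possible guarantee on expected revenue. A worst case exists with a fixed arrival order, which on one leg is low-before-high (Theorem 3).
3. With demand bounds, the ARM problem with the hindsight benchmark has a closed-form solution on any network and for every $\beta$, provided that one bid-price vector is optimal throughout the bounds (Theorem 4). For unrestricted bounds, computing the minimax regret is NP-hard (Theorem 5).

The main difficulty is to find one joint demand process against which no policy gains from pooling seats or from using one market to predict another. It is built by realizing the bid-price processes of all markets, each on its own clock, as projections of one martingale of leg prices.

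Several ideas are borrowed. The martingale property of optimal bid prices appears in Akan and Ata (2009). Müller and Rüschendorf (2001) use martingale couplings to find the least optimal stopping value with given marginals, a problem with one unit and a fixed order. Carroll (2017) proves a separation theorem of the same spirit for static screening. The construction here combines embedding by successive two-point exits (Dubins 1968) with a dimension count of the kind used by Beck and Fiala (1981).

Section 2 specifies the problem. Section 3 constructs the worst case, and section 4 derives the optimal policies and their limits. Section 5 gives a numerical example, and section 6 concludes.

## 2. Problem Specification

A network has $n$ legs with capacity vector $c\ge0$ and serves $m$ markets. Market $i$ has $k_i$ *routes*, the columns of a nonnegative $n\times k_i$ matrix $A_i$. Routes are nonzero, and two routes of the same market share no leg. Routes of different markets may overlap in any way. A sale may use several routes, so overlapping itineraries within a market can be represented by cutting them into disjoint pieces.

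A *request* shows its market $i$, possibly a label carrying information, and a *menu* $Y\subset\mathbb R\times\mathbb R_+^{k_i}$. The menu is a polytope containing the origin. Choosing $(r,u)\in Y$ earns $r$ and consumes $A_iu$. An ordinary *fare request* for up to $q$ units of one route at fare $f$ allows any sale $y\in[0,q]$ on that route for revenue $fy$. Other menus describe flexible customers, or the fluid version of offering prices and assortments.

A *scenario* of market $i$ is a finite sequence of its requests, and $\Omega_i$ is the set of possible scenarios. An *input* $I$ is any interleaving of scenarios $I_1\in\Omega_1,\dots,I_m\in\Omega_m$ that preserves the order within each market. No common clock restricts the interleaving.

An *online policy* $\pi$ chooses from each menu on arrival. It may use all requests seen so far and a random seed independent of the input. Its total consumption must be at most $c$ on every input. Its revenue is denoted by $R(I;\pi)$.

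The *demand information* for market $i$ is a nonempty convex set $\mathcal P_i$ of finitely supported laws on $\Omega_i$. Let $\mathcal P$ contain all finitely supported laws of $I$ under which each $I_i$ has a law in $\mathcal P_i$. Given a benchmark $B(I)$ and $\beta\ge0$, the ARM problem is

$$
Z(\beta)=\inf_\pi\ \sup_{P\in\mathcal P}\ \mathbb E_P\,[\,\beta B(I)-R(I;\pi)\,]. \tag{1}
$$

The inner supremum is the *guarantee* of $\pi$. If each $\mathcal P_i$ contains every finitely supported law, it is the worst case over inputs, as in Lan (2023). If each $\mathcal P_i$ is a singleton, the markets are fully forecast and only their interaction is unknown.

The benchmark is *additive* if $B(I)=B_0+\sum_iB_i(I_i)$ for a constant $B_0$ and real functions $B_i$. Examples are zero, which gives maximin expected revenue, and the revenue of unconstrained demand. The hindsight revenue is treated in section 4.

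An *allotment policy* fixes vectors $x_i\in\mathbb R_+^{k_i}$ with $\sum_iA_ix_i\le c$. It then runs each market by a deterministic online rule that sees only that market and keeps the sum of its choices $u$ at most $x_i$. Control within a market may be fully dynamic, but neither capacity nor information passes between markets.

**Definition 1 (Exchange Condition).** Given a set $K$ of legs, a route is *live* if it uses a leg in $K$. For a set $S$ of markets, let $A_S^K$ have one column for each live route of each market in $S$, restricted to the rows in $K$. The exchange condition is

$$
\dim\ker A_S^K<|S|\qquad\text{for every }K\text{ and every nonempty }S. \tag{2}
$$

A vector in the kernel is an exchange of sales among routes that leaves the load on $K$ unchanged. Thus any $s$ markets must have fewer than $s$ independent exchanges.

**Proposition 1 (Forest Criterion).** *Join each market that has two or more routes to the legs it uses. If this bipartite graph is a forest, the exchange condition holds. In particular, it holds on every network when each market has one route.*

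*Proof.* Fix $K$ and $S$. Root each tree of the forest. List the multi-route markets of $S$ by increasing depth, followed by the single-route markets. Each multi-route market shares at most one leg with its predecessors, namely its parent in the forest.

The columns of $A_S^K$ from one market have disjoint nonempty supports, so they are independent. Hence the first market has a zero kernel. Each later market raises the kernel dimension by the dimension of the intersection of its column space with that of its predecessors. This is at most one, because the market either shares at most one leg with them or has one route. The total is at most $|S|-1$. $\square$

## 3. Scenario Reduction

Fix a finitely supported law $P_i$ for each market. This section shows that, under (2), the adversary needs only one joint law with these marginals.

Append an end mark to every scenario in the support of $P_i$, and let $T_i$ be the tree of prefixes. Its leaves $\omega$ correspond to scenarios. Write $P_i(h)>0$ for the probability of reaching node $h$, and $h\preceq\omega$ if $h$ lies on the path to $\omega$. Let $Y_h$ be the menu of the last request in $h$, with $Y_h=\{0\}$ at the root and the leaves. The best expected revenue of an allotment policy is

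$$
\begin{aligned}
V(P_1,\dots,P_m)=\max\quad&\sum_i\sum_{h\in T_i}P_i(h)\,r_h\\
\text{s.t.}\quad&\sum_{h\preceq\omega}u_h\le x_i\quad\text{for all }i\text{ and all leaves }\omega\text{ of }T_i,\\
&\sum_iA_ix_i\le c,\qquad (r_h,u_h)\in Y_h .
\end{aligned} \tag{3}
$$

The variables $x_i$ can be left free, since the constraints imply $x_i\ge0$. A solution extends to scenarios outside the support by choosing the origin once the history leaves $T_i$.

**Proposition 2 (Martingale Prices).** *There are leg prices $p\in\mathbb R_+^n$ and route prices $\lambda_h\in\mathbb R_+^{k_i}$, $h\in T_i$, with the following properties. The price at the root of $T_i$ is $A_i^\top p$. The price at a non-leaf node is the conditional mean of the prices at its children. Moreover,*

$$
V=p\cdot c+\sum_i\sum_{h\in T_i}P_i(h)\,s_h,\qquad s_h=\max_{(r,u)\in Y_h}(r-\lambda_h\cdot u). \tag{4}
$$

*Proof.* The linear program (3) is feasible and bounded. Take optimal multipliers $P_i(\omega)\lambda_\omega\ge0$ for the leaf constraints and $p\ge0$ for the capacity constraint. Define $\lambda_h=\sum_{\omega\succeq h}P_i(\omega)\lambda_\omega/P_i(h)$, which has the conditional mean property. The Lagrangian is

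$$
p\cdot c+\sum_i x_i\cdot(\lambda_{\mathrm{root}(T_i)}-A_i^\top p)+\sum_i\sum_{h\in T_i}P_i(h)(r_h-\lambda_h\cdot u_h).
$$

By strong duality, its supremum over free $x_i$ and $(r_h,u_h)\in Y_h$ equals $V$. The coefficient of each $x_i$ must therefore vanish, and (4) follows. $\square$

These prices are consistent at the start, but afterward each market follows its own martingale. The next result keeps them consistent with one vector of leg prices at the moments when requests arrive.

**Proposition 3 (Synchronization).** *Assume the exchange condition, and take the prices of Proposition 2. There is a random process with finitely many outcomes and steps $t=0,\dots,N$, consisting of a vector $M_t\in\mathbb R_+^n$ and a pointer in each tree, such that:*

1. *$M_t$ is a martingale with respect to the history of the process, and $M_0=p$;*
2. *at most one pointer moves in each step, and pointer $i$ descends from the root to a leaf with law $P_i$;*
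3. *if pointer $i$ enters node $h$ at step $t$, then $A_i^\top M_t=\lambda_h$.*

*Proof.* Insert auxiliary nodes, by grouping children, so that every node has at most two children. Give each auxiliary node the conditional mean price of its group. It suffices to treat the refined trees, since visits to auxiliary nodes can be ignored afterward.

Call a market *active* if its pointer is not at a leaf. For an active market, let $J_i\subset\mathbb R_+^{k_i}$ be the convex hull of the prices at the children of its current node. This is a segment or a point. The process maintains

$$
M\ge0,\qquad A_i^\top M\in J_i\quad\text{for every active }i. \tag{5}
$$

This holds initially by Proposition 2. While some market is active, one of two steps is taken.

**Step A.** Suppose $A_i^\top M$ equals the price of a child for some active $i$. Take the least such $i$ and move its pointer to that child, leaving $M$ unchanged. If both children have this price, choose between them with their conditional probabilities under $P_i$. The conditional mean property preserves (5).

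**Step B.** Otherwise, let $S$ be the set of active markets. For each $i\in S$, the set $J_i$ is a proper segment with $A_i^\top M$ in its relative interior. Let $g_i\ne0$ be its direction, and let $K=\{\ell:M_\ell>0\}$.

The coordinates of $A_i^\top M$ vanish on routes that are not live. Since $J_i$ lies in the nonnegative orthant, $g_i$ also vanishes on those routes. Consider the space with one coordinate for each column of $A_S^K$. In it, the vectors $(\alpha_ig_i)_{i\in S}$ with $\alpha\in\mathbb R^S$ form a subspace of dimension $|S|$. The row space of $A_S^K$ has codimension $\dim\ker A_S^K<|S|$. The two subspaces thus share a nonzero vector. In other words, there is $v\in\mathbb R^n$, supported on $K$, with

$$
A_i^\top v=\alpha_ig_i\quad(i\in S),\qquad\alpha\ne0 .
$$

The numbers $\theta$ for which $M+\theta v$ satisfies (5) form a closed interval $[-\theta^-,\theta^+]$. It contains zero in its interior, and it is bounded because $\alpha\neq0$. Move to $M+\theta^+v$ with probability $\theta^-/(\theta^-+\theta^+)$, and to $M-\theta^-v$ otherwise. The expected change is zero.

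After Step B, either a new coordinate of $M$ is zero or some market has reached an endpoint of its segment. In the latter case, Step A comes next. A zero coordinate stays zero, and the number of A steps is at most the sum of the depths of the trees. Hence the process ends within a fixed number $N$ of steps, and it can be padded with idle steps. Each step has at most two outcomes. Properties 1 and 3 hold by construction.

It remains to check the law of each pointer. At a node with one child, or with two children of equal price, Step A uses the correct probabilities. Suppose the children $h',h''$ of $h$ have distinct prices. The martingale $A_i^\top M$ equals $\lambda_h$ when the pointer enters $h$, and it equals the price of the chosen child when the pointer leaves. By optional stopping, the conditional probability $\gamma$ of choosing $h'$ satisfies

$$
\gamma\lambda_{h'}+(1-\gamma)\lambda_{h''}=\lambda_h .
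$$

The unique solution is $\gamma=P_i(h')/P_i(h)$, which proves property 2. $\square$

**Theorem 1 (Reduction to One Joint Law).** *Assume the exchange condition. For any finitely supported laws $P_1,\dots,P_m$, there is a finitely supported law $P^*$ of the input, with these marginals, such that every online policy satisfies*

$$
\mathbb E_{P^*}R(I;\pi)\le V(P_1,\dots,P_m).
$$

*Proof.* Run the process of Proposition 3. Whenever a pointer enters a node that carries a request, send that request. The resulting input has the required marginals.

Fix a policy and condition on its seed. Let $r_t$ and $z_t\in\mathbb R_+^n$ be its revenue and consumption at step $t$, both zero if no request is sent. If the request of $h\in T_i$ is sent and $(r_t,u)$ is chosen, then

$$
r_t\le s_h+\lambda_h\cdot u=s_h+M_t\cdot A_iu=s_h+M_t\cdot z_t .
$$

Since the policy is online, $z_t$ is determined by the history through step $t$. The martingale property, feasibility and $M_N\ge0$ give

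$$
\mathbb E\sum_tM_t\cdot z_t=\mathbb E\Big[M_N\cdot\sum_tz_t\Big]\le\mathbb E[M_N\cdot c]=p\cdot c . \tag{6}
$$

Node $h$ is visited with probability $P_i(h)$. Summing the revenue bounds and applying (4) completes the proof. $\square$

The bound applies even to a policy that knows $P^*$.

## 4. Optimal Policy

For an additive benchmark, define the value of market $i$ operating alone with allotment $x_i$:

$$
Z_i(x_i)=\min_{\pi_i}\ \sup_{P_i\in\mathcal P_i}\mathbb E_{P_i}[\,\beta B_i(I_i)-R(I_i;\pi_i)\,].
$$

Here $\pi_i$ ranges over the online rules for that market that respect $x_i$. For a market with one route, this is a single-resource problem.

Two standard results are used.

*Minimax theorem (Fan 1953).* Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be a convex set. If $F:X\times Y\to\mathbb R$ is continuous and affine in $x$, and affine in $y$, then $\min_X\sup_YF=\sup_Y\min_XF$.

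*Rado's theorem, defect form (Oxley 2011, §11.2).* Take a list of $q$ sets of columns of a matrix, and let $r\le q$. If the union of any $j$ members has rank at least $j-(q-r)$, then $r$ independent columns can be chosen, one from each of $r$ distinct members.

**Theorem 2 (Optimality of Allotments).** *Fix the routes $A_1,\dots,A_m$.*

*(i) Suppose the exchange condition holds. For every capacity, all demand information, every additive benchmark and every $\beta\ge0$, an allotment policy is optimal in (1) among all online policies, and*

$$
Z(\beta)=\beta B_0+\min\Big\{\sum_iZ_i(x_i):\ \sum_iA_ix_i\le c,\ x_i\ge0\Big\}. \tag{7}
$$

*(ii) Suppose it fails. Then there is an instance in which some online policy has a strictly better guarantee than every allotment policy, for every additive benchmark and every $\beta$. The instance has known marginals, only fare requests, and at most two scenarios per market.*

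*Proof.* (i) An allotment policy consists of the vectors $x_i$ and one menu point for each nonempty prefix of each scenario. The feasible allotments form a polytope, because routes are nonzero and nonnegative. Every remaining constraint is linear and involves finitely many coordinates. The set $X$ of allotment policies is therefore convex, and it is compact in the product topology.

For $\pi\in X$, the expected regret depends only on the marginals. It equals

$$
F(\pi;P_1,\dots,P_m)=\beta B_0+\sum_i\mathbb E_{P_i}[\,\beta B_i(I_i)-R(I_i;\pi_i)\,].
$$

This is affine in $\pi$ and in $(P_1,\dots,P_m)$. It is continuous in $\pi$ because supports are finite. The right side of (7) is $\min_X\sup F$, so it is the guarantee of an allotment policy. By the minimax theorem, it equals

$$
\sup_{P_i\in\mathcal P_i}\Big\{\beta B_0+\beta\sum_i\mathbb E_{P_i}B_i-V(P_1,\dots,P_m)\Big\}.
$$

For each choice of marginals, Theorem 1 supplies $P^*\in\mathcal P$ under which every online policy has expected regret at least the quantity in braces. Hence no online policy has a smaller guarantee.

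(ii) Fix $K$ for which (2) fails, and take an inclusion-minimal violating set $S$. Let $C_i$ be the set of columns of market $i$ in $A_S^K$. It is nonempty by minimality. Write $r(T)$ for the rank of $A_T^K$. Violation and minimality give

$$
r(S)\le q:=\sum_{i\in S}(|C_i|-1),\qquad r(T)\ge\sum_{i\in T}(|C_i|-1)\quad\text{for }T\subsetneq S .
$$

List each $C_i$ exactly $|C_i|-1$ times. Consider $j$ members of the list, coming from the set $T$ of markets. If $T\ne S$, their union has rank at least $j$. If $T=S$, it has rank $r(S)\ge j-(q-r(S))$. Rado's theorem now gives a basis of the column space that omits at least one route of every market in $S$.

Choose one omitted route in each market and call it the *signal route*. Expanding the signal route of market $i$ in the basis gives a vector $y^i\in\ker A_S^K$ that equals one on this route and zero on all other signal routes. Choose $\varepsilon>0$ with $\varepsilon\|y^i\|_\infty\le1$ for all $i\in S$.

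Below, $a$ runs over the live routes of $S$. Set $c_\ell=\sum_aa_\ell$ for $\ell\in K$ and $c_\ell=2\sum_aa_\ell$ otherwise. Let $p$ be the indicator vector of $K$, and put $\rho_a=p\cdot a>0$. Markets outside $S$ have no demand. Market $i\in S$ first requests up to two units of its signal route $a$ at fare $f_a=(1+\sigma_i/2)\rho_a$, where $\sigma_i=\pm1$ with equal probability. It then requests up to two units of each other live route $a$ at fare $f_a=\rho_a$.

An allotment $x_a$ on route $a$ earns at most $\rho_ax_a$ in expectation. Every allotment policy thus earns at most $p\cdot c$ in expectation.

An online policy can do better. The first request of any input is on the signal route $a^*$ of some market $i$, and it reveals $\sigma_i$. Sell $1+\varepsilon\sigma_iy^i_a$ units on each route $a$ when its request arrives. These quantities lie in $[0,2]$ and fill the legs in $K$ exactly, so they are feasible. Since $\sum_a\rho_ay^i_a=0$ and $y^i$ vanishes on the other signal routes, the revenue is

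$$
\sum_af_a+\varepsilon\sigma_i\sum_af_ay^i_a=\sum_af_a+\frac{\varepsilon\rho_{a^*}}2 .
$$

Under every joint law, its expectation is at least $p\cdot c+\frac\varepsilon2\min_a\rho_a$. The expected benchmark is fixed by the marginals, so the guarantee is strictly better. $\square$

By Proposition 1, part (i) applies to any network whose markets are itineraries. The architecture of Curry (1990), with fixed allotments between itineraries and single-resource control within them, therefore loses nothing under criterion (1) when both levels are optimized.

Risk aversion can be included. For $\alpha\in(0,1]$, the conditional value at risk of a loss $X$ is the mean of its worst $\alpha$-fraction, $\max\{\mathbb E_QX:Q\text{ a probability law},\ \alpha Q\le P\}$.

**Corollary 1 (Tail Risk).** *Under the exchange condition and an additive benchmark, an allotment policy remains optimal when the expectation in (1) is replaced by conditional value at risk.*

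*Proof.* Let $\mathcal P_i^\alpha$ be the convex set of laws $Q_i$ with $\alpha Q_i\le P_i$ for some $P_i\in\mathcal P_i$. If $\alpha Q\le P\in\mathcal P$, the marginals of $Q$ lie in these sets. Conversely, let $\alpha<1$ and let $Q$ have such marginals. Take any finitely supported joint law $Q'$ with marginals $(P_i-\alpha Q_i)/(1-\alpha)$. Then $P=\alpha Q+(1-\alpha)Q'$ lies in $\mathcal P$ and dominates $\alpha Q$.

For deterministic policies, the new criterion is thus (1) with the sets $\mathcal P_i^\alpha$. For randomized policies it is at least as large, since the seed may also be reweighted. Theorem 2 applies. $\square$

In the rest of the paper, each market is one *product* $j$ with route $a_j$ and fare $f_j>0$. Its scenarios are sequences of fare requests, with total demand $d_j$. The best use of an allotment $x_j$ is to accept until it is exhausted, which earns $f_j\min(d_j,x_j)$. Allotment policies then reduce to *partitioned booking limits*, and the worst case can be written down directly.

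**Theorem 3 (Known Marginals).** *Suppose only the finitely supported law of each $d_j$ is known. The largest expected revenue that an online policy can guarantee is the value of the probabilistic nonlinear program*

$$
\max\Big\{\sum_jf_j\,\mathbb E\min(d_j,x_j):\ \sum_ja_jx_j\le c,\ x\ge0\Big\}, \tag{8}
$$

*and any solution gives optimal partitioned limits. There is a worst case in which the products arrive one after another in a fixed order. On a single leg with unit consumption, this order is low-before-high.*

*Proof.* A solution $x$ earns (8) under every joint law. For the converse, let $p\ge0$ be an optimal multiplier, and put $q_j=\min\{1,p\cdot a_j/f_j\}$. The optimality conditions give

$$
\Pr(d_j>x_j)\le q_j\le\Pr(d_j\ge x_j),\qquad p\cdot c=\sum_jf_jq_jx_j .
$$

Hence the law of $d_j$ can be written as $q_jP_j^++(1-q_j)P_j^-$, with $P_j^+$ supported on $[x_j,\infty)$ and $P_j^-$ on $[0,x_j]$.

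Index the products by nonincreasing $p\cdot a_j/f_j$ and send them in that order. Draw $W$ uniformly from $(0,1)$. Given $W$, draw the demands independently, using $P_j^+$ if $W<q_j$ and $P_j^-$ otherwise. Put $M_0=p$ and

$$
M_j=p\,\mathbf 1\{W<q_j\}/q_j ,
$$

with $M_j=M_{j-1}$ if $q_j=0$. This is a nonnegative martingale for the history of the pairs $(\mathbf 1\{W<q_j\},d_j)$. Also $M_j\cdot a_j\ge f_j$ when $W<q_j$. Any sale $y_j\le d_j$ therefore satisfies

$$
f_jy_j\le (M_j\cdot a_j)y_j+f_jd_j\mathbf 1\{W\ge q_j\}.
$$

As in (6), the expected revenue is at most

$$
\sum_jf_j\big(q_jx_j+\mathbb E[d_j\mathbf 1\{W\ge q_j\}]\big)=\sum_jf_j\,\mathbb E\min(d_j,x_j).\qquad\square
$$

On one leg, this solves the classical low-before-high model with its independence assumption removed. The ratios $p/f_j$ also occur as the cumulative dual weights in Theorem 2 of Lan (2023). Reading those weights as the law of a martingale suggested the construction in section 3.

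Next suppose that only bounds $L\le d\le U$ are known. The hindsight revenue is

$$
R^*(d)=\max\Big\{f\cdot y:\ \sum_ja_jy_j\le c,\ 0\le y\le d\Big\}.
$$

For leg prices $p\ge0$, let $w_j=(f_j-p\cdot a_j)^+$ and $B_p(d)=p\cdot c+w\cdot d$. Duality gives $R^*(d)=\min_{p\ge0}B_p(d)$. Call $p$ *stable* if $R^*=B_p$ throughout $[L,U]$. For example, a nondegenerate optimal basis at a forecast remains optimal on a sufficiently small box around it, and its dual prices are stable on that box.

**Theorem 4 (Closed-form Optimal Policy).** *Consider any network with bounds $L\le d\le U$, the benchmark $R^*$, and a stable price vector $p$. For $\beta\ge0$, define*

$$
D_j^\beta=L_j+\min\{1,\beta w_j/f_j\}\,(U_j-L_j).
$$

*Any solution of the linear program $R^*(D^\beta)$ gives partitioned limits that are optimal among all online policies, and*

$$
Z(\beta)=\beta R^*(U)-R^*(D^\beta). \tag{9}
$$

*A product with $w_j>0$ receives the limit $D_j^\beta$, which is nondecreasing in $\beta$. The minimax absolute regret is*

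$$
Z(1)=\sum_j\frac{(p\cdot a_j)\,w_j}{f_j}\,(U_j-L_j).
$$

*If $R^*(L)>0$, the optimal competitive ratio is $R^*(L)/(R^*(L)+Z(1))$.*

*Proof.* The benchmark equals the additive function $B_p$, so Theorem 2 applies with

$$
Z_j(x)=\max_{L_j\le d\le U_j}\{\beta w_jd-f_j\min(d,x)\}.
$$

Put $\theta=\beta w_j/f_j$. If $\theta\ge1$, the expression is nondecreasing in $d$, and $D_j^\beta=U_j$. If $\theta<1$, convexity places the maximum at an endpoint. The values at $L_j$ and $U_j$ are

$$
\beta w_jU_j-f_j\min\{D_j^\beta,\ x+\theta(U_j-L_j)\}\quad\text{and}\quad\beta w_jU_j-f_j\min\{U_j,x\}.
$$

In both cases, $Z_j(x)=\beta w_jU_j-f_j\min(x,D_j^\beta)$. Substitution into (7) proves (9) and the optimality of the limits. Since $p$ is dual optimal at $D^\beta$, complementary slackness gives $x_j=D_j^\beta$ whenever $w_j>0$.

Substituting $R^*=B_p$ into (9) yields the formula for $Z(1)$. For $0\le\beta\le1$, it also yields

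$$
Z(\beta)=\beta\,(R^*(L)+Z(1))-R^*(L).
$$

The competitive ratio is the largest $\beta\le1$ with $Z(\beta)\le0$. $\square$

The values in Theorems 3 and 4 can also be attained with indivisible seats when the route matrix is totally unimodular, as for consecutive hotel nights, and capacities, request sizes and bounds are integral. An optimal $x$ is then the mean of a random integer point of $\{y:\sum_ja_jy_j\le c,\ \lfloor x\rfloor\le y\le\lceil x\rceil\}$. Since $\min(d_j,\cdot)$ is affine between consecutive integers, these random limits earn the same expected revenue on every input.

Additivity cannot simply be dropped. With one seat and two products of equal fare, each with demand in $[0,1]$, accepting until the seat is gone has zero hindsight regret, whereas every partition has positive regret. There is also a computational obstacle to a general formula like (9).

**Theorem 5 (Hardness without Stability).** *With demand bounds and the benchmark $R^*$, computing $Z(1)$ is NP-hard, and there is no polynomial-time approximation scheme unless P = NP. This holds for a single hub, itineraries of at most two legs, and fares 1 and 2.*

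*Proof.* Take a graph $(G,E)$ with vertex set $G$ and positive degrees $\delta_v$. Write $\delta(H)=\sum_{v\in H}\delta_v$. Create an inbound leg of capacity one for each edge, and an outbound leg of capacity $\delta_v$ for each vertex. For each edge $e$ and endpoint $v$, a connecting product uses legs $e$ and $v$, with fare 1 and demand exactly one. A local product on leg $v$ has fare 2 and demand $d_v\in[0,\delta_v]$.

In hindsight all local demand is accepted, so $R^*=2\sum_vd_v+C(d)$. Here $C(d)$ is the best connecting revenue from the remaining seats. It is nonincreasing and 1-Lipschitz in each $d_v$. For $H\subseteq G$, let $d^H$ be zero on $H$ and equal to $\delta_v$ elsewhere. Then $C(d^H)$ counts the edges that meet $H$, so

$$
C(d^H)=\tfrac12\big(\delta(H)+\mathrm{cut}(H)\big).
$$

For an upper bound, give each connecting product the limit $1/4$ and local product $v$ the limit $3\delta_v/4$. The regret is

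$$
C(d)+2\sum_v(d_v-3\delta_v/4)^+-|E|/2 .
$$

It does not decrease when $d_v$ is moved to zero if $d_v\le3\delta_v/4$, and to $\delta_v$ otherwise. Its maximum is therefore at some $d^H$, where it equals $(|E|+\mathrm{cut}(H))/2$.

For a lower bound, let $H$ define a maximum cut. Send all connecting requests first, followed by $d^H$ or $d^{G\setminus H}$ with equal probability. A policy that sells $y_v$ connecting seats on leg $v$ earns at most $y_v+\frac12\cdot2(\delta_v-y_v)=\delta_v$ in expectation from the products using that leg. Its total is at most $2|E|$, while the expected hindsight revenue is $2|E|+(|E|+\mathrm{cut}(H))/2$. Hence

$$
Z(1)=\tfrac12\big(|E|+\mathrm{maxcut}\big).
$$

Since $\mathrm{maxcut}\ge|E|/2$, a relative error $\varepsilon$ in $Z(1)$ gives a relative error at most $3\varepsilon$ in the maximum cut. Approximating the maximum cut within any factor below $17/16$ is NP-hard (Håstad 2001). $\square$

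## 5. Numerical Example

Two legs have 100 seats each. Products 1 and 2 are full fares on the first and second leg, at 400 and 300, with demand in $[10,30]$ and $[10,40]$. Product 3 uses both legs, at fare 500, with demand in $[20,40]$. Products 4 and 5 are discount fares on the first and second leg, at 100 and 150, each with demand in $[90,130]$.

The first three products always fit, and discount demand always fills the remaining seats. Thus $p=(100,150)$ is stable, with $R^*(L)=34{,}500$ and $R^*(U)=50{,}000$. Table 1 follows from Theorem 4.

| $\beta$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $Z(\beta)$ |
|---|---|---|---|---|---|---|
| 0 | 10 | 10 | 20 | 70 | 70 | −34,500 |
| 0.4 | 16 | 16 | 24 | 60 | 60 | −18,200 |
| 1 | 25 | 25 | 30 | 45 | 45 | 6,250 |
| 2 | 30 | 40 | 40 | 30 | 20 | 50,000 |

Table 1: Optimal booking limits and regret guarantees.

The optimal competitive ratio is $138/163\approx0.847$. Three inputs certify the row $\beta=1$. In each, the discount requests arrive first, then products 2 and 3, and then product 1.

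- With probability $1/2$, products 1 to 3 are at their lower bounds.
- With probability $1/4$, product 1 is at its lower bound and products 2 and 3 are at their upper bounds.
- With probability $1/4$, all three are at their upper bounds.

The expected hindsight revenue is 40,750. The martingale bound in the proof of Theorem 3 limits every online policy to 34,500. The difference is 6,250.

## 6. Conclusion

This paper characterizes when robust network capacity control separates by market. For splittable requests, additive benchmarks, and adversarial dependence and interleaving, fixed allotments are always optimal exactly when the exchange condition holds. When markets are itineraries, this covers every network. A better guarantee then requires information about how the markets are related, in their demand or in their timing. Pooling may still raise average revenue under a particular joint law, such as independence.

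Two questions remain open. One is the value of a common calendar that restricts the interleaving of dynamic markets. The other is to identify network classes on which hindsight regret can be computed exactly without stable bid prices. Unless P = NP, Theorem 5 shows that these cannot include all single-hub networks.
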